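\documentclass[11pt]{article}
\usepackage{amsthm,amsfonts,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\tri}{\mathrm{tri}}
\newcommand{\Poll}{\texttt{Poll}}
\newcommand{\RepWitness}{\texttt{RepWitness}}
\newcommand{\RepMeet}{\texttt{RepMeet}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]

\title{Computationally Efficient Replicable Learning of\\ Automata, Decision Trees and Horn Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
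\maketitle

\begin{abstract}
We study replicable PAC learning with membership queries, the model in which automata, decision trees and Horn formulas are known to be efficiently learnable. The classical learners for these classes build their hypotheses from individual counterexamples in the sample, so they are neither replicable nor differentially private.

We show that these learners can be made replicable in polynomial time over arbitrary distributions. This gives efficient replicable learners, and efficient private learners, for deterministic finite automata (DFAs), multiplicity automata, decision trees, sparse polynomials, monotone DNF, read-once formulas and Horn formulas. Our main building block is a replicable algorithm that finds a word of an unknown language, given random examples and a membership oracle. It works for every language with a small nondeterministic automaton or context-free grammar, although such languages are cryptographically hard to learn.

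We also show that replicability cannot be extended from the output to the queries. Under standard cryptographic assumptions, every efficient learner for DFAs must send verbatim pieces of its examples to the oracle. An inefficient learner needs no queries at all. Thus, when queries are visible, DFAs separate efficient learning from efficient replicable learning and from efficient private learning.
\end{abstract}

\tableofcontents

\section{Introduction}

An algorithm is replicable if two executions that share their coins, but use independent samples, are likely to return the same output~\cite{ILPS22,GKM21}. Every finite class can be learned replicably from a number of examples polynomial in its description length~\cite{BGH23}. The computational question is harder: which of the \emph{efficient} algorithms of learning theory have efficient replicable counterparts?

For learning from random examples, the two standard techniques are now accounted for. Statistical query (SQ) algorithms can be made replicable~\cite{ILPS22}. Noivirt, Sorrell and Tsfadia~\cite{NST26} recently did the same for Gaussian elimination, and so obtained a replicable learner for parities.

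Many of the strongest positive results in computational learning use one more resource. The learner may ask \emph{membership queries}, that is, evaluate the target at points of its choice. With such queries one can learn finite automata~\cite{Ang87}, Horn formulas~\cite{AFP92}, read-once formulas~\cite{AHK93}, decision trees~\cite{Bsh95} and multiplicity automata~\cite{BBBKV00} in polynomial time under every distribution. Both resources are needed. Automata are cryptographically hard to learn from examples alone~\cite{KV94}, and queries alone cannot locate a single long accepted word.

These algorithms repeatedly take one example on which the current hypothesis errs, and dissect it with queries. Their output therefore records which rare examples happened to be drawn. There is reason to doubt that this can be repaired generically. Under cryptographic assumptions, some classes are efficiently learnable from counterexamples, yet have no efficient private learner from random examples~\cite{BCD24}, and hence no efficient replicable one.

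In this work, we show how to make the \emph{counterexamples} replicable. Two executions may see disjoint sets of misclassified examples. By splicing or intersecting these examples, they can nevertheless construct the same misclassified point, which need not occur in either sample. The classical learners can then be run unchanged.

\subsection{Our Results}

Our learners receive i.i.d.\ examples from an arbitrary distribution $\cD$ and have oracle access to a target $f$. They run in polynomial time and give two guarantees:
\begin{enumerate}
\item \textbf{$(\eps,\delta)$-PAC Learning:} If $f$ is in the class, then with probability at least $1-\delta$ the output has error at most $\eps$ under $\cD$.
\item \textbf{$\rho$-Replicability:} For every $f$ and $\cD$, two executions with the same coins and independent samples have the same output with probability at least $1-\rho$.
\end{enumerate}

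\begin{theorem}[Replicable Learning of Automata]\label{thm:intro:automata}
DFAs with $n$ states over an alphabet $\Sigma$ are $\rho$-replicably $(\eps,\delta)$-PAC learnable with membership queries in polynomial time, from
\[
O\Big(\frac{|\Sigma|\,n^5\log(n/\delta)}{\eps\rho^2}\Big)
\]
examples. The output is a DFA with at most $n$ states. The same sample bound holds for multiplicity automata of dimension $n$ over any field.
\end{theorem}

The sample bound does not depend on the lengths of the examples. As applications, we obtain replicable learners for decision trees, sparse multilinear polynomials, DNF formulas with logarithmically many terms, monotone DNF formulas and read-once formulas. The main building block is an algorithm that finds a word of an unknown language.

\begin{theorem}[Replicable Witness]\label{thm:intro:witness}
Let $L\subseteq\Sigma^*$ be given by a membership oracle. Suppose that $L$ is the language of a nondeterministic automaton, the support of a multiplicity automaton, or the language of a context-free grammar, of size at most $r$. There is a $\rho$-replicable algorithm that, given examples of length at most $\ell$ from a distribution with $\cD(L)>\eps$, outputs a word of $L$ with probability at least $1-\delta$. It runs in time $\poly(r,\ell,|\Sigma|,1/\eps,1/\rho,\log(1/\delta))$.
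\end{theorem}

The algorithm is not given the automaton or the grammar. It does not learn them either: for nondeterministic automata and grammars that task is cryptographically hard, even with membership queries~\cite{AK95}.

Horn formulas need not have small automata. We treat them with a second construction of replicable counterexamples.

\begin{theorem}[Replicable Learning of Horn Formulas]\label{thm:intro:horn}
Horn formulas with $s$ clauses over $d$ variables are $\rho$-replicably $(\eps,\delta)$-PAC learnable with membership queries in time $\poly(d,s,1/\eps,1/\rho,1/\delta)$. The output is a Horn formula.
\end{theorem}

By the efficient conversion of~\cite{GKM21,BGH23}, all these results have differentially private versions, in which the output protects the examples. Apart from Horn formulas and grammars, we even obtain pure differential privacy in the local model (Corollary~\ref{cor:local}).

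These guarantees concern the output. They suit a target that is public or trusted, such as a program or a model that the learner can run. Our last result shows that an untrusted oracle cannot be accommodated.

\begin{theorem}[Informal]\label{thm:intro:lower}
If there are pseudorandom functions in $\mathsf{NC}^1$, then no polynomial-time learner for DFAs has a replicable or differentially private list of queries.
\end{theorem}

With unbounded time, DFAs can be learned replicably or privately from polynomially many examples and no queries~\cite{BGH23,KLNRS11}. So this separation is computational.

\subsection{Paper Structure}
Section~\ref{sec:tech} explains the main ideas, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} contains preliminaries. Section~\ref{sec:witness} presents the witness algorithm. Sections~\ref{sec:automata} and~\ref{sec:horn} give the learners, and Section~\ref{sec:limits} proves the lower bound. The remaining proofs are in Appendices~\ref{app:poll}--\ref{app:horn}.

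\section{Technical Overview}\label{sec:tech}

The usual way to run an exact learner in the PAC model is to answer each equivalence query with a misclassified example. Suppose the target accepts $k$ long random words, each of probability $1/m$, where $m$ is the sample size. The learner finds the words that were sampled and has no way to find the others. For large $k$, two executions almost never agree.

\paragraph{Replicable Witness (Theorem~\ref{thm:intro:witness})}
A distribution on polynomially many values can be sampled replicably. We therefore arrange that each example sends only a short \emph{report}, and that any one report makes progress.

The algorithm keeps a dictionary $Y$ of prefixes, common to both executions. An example $x\in L$ is read from left to right. After each letter, we try to replace the part read so far by a dictionary word, checking with the oracle that the result is still in $L$. If this succeeds to the end, the dictionary already contains a word of $L$. Otherwise we are stuck at a prefix $y\sigma$ with $y\in Y$ and $\sigma\in\Sigma$, and this prefix is the report. There are only $|Y||\Sigma|$ possible reports, so we can choose one replicably and add it to $Y$.

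The unread suffix completes the new word to a word of $L$, and completes none of the older ones. Hence the dictionary words and their suffixes form a triangular matrix, whose size is bounded by the size of any automaton for $L$. The suffixes differ between executions, but they appear only in the analysis.

For a grammar, the parse tree is hidden, so we do not know which substrings may be replaced. We instead rewrite each example to locally minimize the number of dictionary words needed to spell it. At a local minimum, some constituent of a new kind is a concatenation of six dictionary words, which is again a short report.

\paragraph{From Witnesses to Learning (Theorem~\ref{thm:intro:automata})}
If the target $f$ and the hypothesis $h$ have $n$ states each, then their disagreement set is the support of $f-h$, a function of rank at most $2n$. A witness for this set is a replicable counterexample.

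\paragraph{Horn Formulas (Theorem~\ref{thm:intro:horn})}
View assignments as sets. Examples that violate the same target clause can be intersected, and a random threshold makes such an intersection replicable. The difficulty is that we do not know which examples violate the same clause. Queries do reveal a large cluster of examples that contain the \emph{body} of some clause, but that clause may be violated only rarely. The replicable intersection $y$ is then a positive example, when we wanted a negative one.

We use $y$ as a mask. If many examples $x$ have $x\cap y$ negative, we continue inside the smaller set $y$. If few do, we discard them, which eliminates a target clause permanently at a small cost in probability. Both kinds of progress are polynomially bounded.

\paragraph{Limits on Replicable Queries (Theorem~\ref{thm:intro:lower})}
A DFA can evaluate a pseudorandom function if its input is repeated many times. It cannot verify that the copies are equal, but it can compare them using a secret parity. We build a DFA that checks many independently authenticated blocks in this way. Any query that does not copy a block from the sample is rejected with overwhelming probability, so such queries are useless.

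\section{Related Work}\label{sec:related}

The closest work is~\cite{NST26}, which learns parities replicably through a replicable linear span algorithm. Our proofs do not use that algorithm, but Lemma~\ref{lem:meet} follows its idea of placing a random threshold along a short nested chain. The computational relations between replicability and other notions are studied in~\cite{BGH23,KKVZ24}, and replicable active learning in~\cite{HKS24}. We are not aware of an earlier polynomial-time replicable or private learner over arbitrary distributions for the classes considered here.

Replacing a prefix of a counterexample by a stored word is a classical device, used by Rivest and Schapire~\cite{RS93} to reduce the number of queries. Shrinking an input while an oracle confirms a property is also the idea of delta debugging~\cite{ZH02}. Intersecting negative examples is the basic step of~\cite{AFP92}. Our contribution is to organize such operations so that independent samples lead to the same point. We choose reports by standard correlated sampling~\cite{Hol07}, which was applied to replicability in~\cite{GKM21,BGH23}.

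The separations of~\cite{BZ16,BCD24} use concept classes built from strong cryptography, and apply even when only the output is visible. Theorem~\ref{thm:intro:lower} concerns a standard class, but needs visible queries. Its proof combines the repeated-input encoding of~\cite{PW90,KV94} with the use of authentication to disable queries, due to Angluin and Kharitonov~\cite{AK95}.

We do not cover every class that is learnable with queries. For example, we leave open the functions that have both a small DNF and a small CNF~\cite{Bsh95}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
The empty word is $\lambda$. For a word $x=x_1\cdots x_k$, we write $x_{>i}=x_{i+1}\cdots x_k$. We write $u\leftarrow U$ for a uniform draw. Logarithms are natural.

For $f\colon\Sigma^*\to\bbF$, let $\rank(f)$ be the rank of the matrix $(f(uv))_{u,v\in\Sigma^*}$. A \emph{multiplicity automaton} of dimension $n$ computes $f(x)=a^\top M_{x_1}\cdots M_{x_k}b$, with $n\times n$ matrices $M_\sigma$. The least possible dimension equals $\rank(f)$ (see~\cite{BBBKV00}). The $0/1$ function of an $n$-state DFA has rank at most $n$, since its matrix has at most $n$ distinct rows. Field operations have unit cost.

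\subsection{PAC Learning and Replicability}

\begin{definition}[PAC learning with membership queries]
A learner receives a size bound for the target $f$, an oracle for $f$, and a sample $S\sim\cD^m$ labeled by $f$. It $(\eps,\delta)$-PAC learns a class if, for every $f$ in the class and every $\cD$, with probability at least $1-\delta$ it outputs $h$ with $\Pr_{x\sim\cD}[h(x)\ne f(x)]\le\eps$. The hypothesis must be evaluable in polynomial time without the oracle. The running time may depend polynomially on the length of the longest example.
\end{definition}

\begin{definition}[Replicability~\cite{ILPS22}]
An oracle algorithm $\cA$ is $\rho$-replicable if, for every oracle $f$ and distribution $\cD$,
\[
\Pr_{S_1,S_2\sim\cD^m,\ \omega}\big[\cA^f(S_1;\omega)=\cA^f(S_2;\omega)\big]\ge1-\rho,
\]
where $\omega$ denotes its coins.
\end{definition}

\subsection{Differential Privacy}

\begin{definition}[\cite{DMNS06}]
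An algorithm is $(\alpha,\delta')$-differentially private if, for every oracle $f$, all samples $S,S'$ differing in one example, and every set $W$ of outputs,
$\Pr[\cA^f(S)\in W]\le e^\alpha\Pr[\cA^f(S')\in W]+\delta'$.
\end{definition}
Privacy is \emph{pure} if $\delta'=0$. In the \emph{local} model, the holder of each example releases only differentially private messages.

\subsection{Main Tools}

An \emph{exact learner} asks membership queries and equivalence queries. An equivalence query is a hypothesis $h$. It is answered by some $x$ with $h(x)\ne f(x)$, and the learner stops when no such $x$ exists.

\begin{theorem}[Exact learners]\label{thm:exact}
There are deterministic exact learners, running in time polynomial in the size of the target and of the longest counterexample, for the following classes.
\begin{enumerate}
\item DFAs with $n$ states, using at most $n$ equivalence queries, each a DFA with at most $n$ states~\cite{Ang87}.
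\item Multiplicity automata of dimension $n$, using $O(n)$ equivalence queries, each of dimension $O(n)$~\cite{BBBKV00}.
\item Horn formulas, using Horn formulas as hypotheses~\cite{AFP92}.
\item Monotone read-once formulas, using membership queries only~\cite{AHK93}.
\end{enumerate}
\end{theorem}

\begin{theorem}[\cite{ILPS22}]\label{thm:ilps}
For $\tau,\beta\in(0,1)$, each of the following tasks has a polynomial-time $\beta$-replicable algorithm that uses $\poly(1/\tau,1/\beta)$ samples and fails with probability at most $\beta$:
\begin{enumerate}
\item Estimate the probability of a given event to within $\tau$.
\item Output a list of elements of the support that contains every element of probability at least $\tau$.
\end{enumerate}
\end{theorem}

\section{Replicable Witness}\label{sec:witness}

A \emph{report function} $\varphi$ maps examples to $U\cup\{\bot\}$, where $U$ is an explicit list of options. It may call the oracle. An example $x$ \emph{reports} if $\varphi(x)\ne\bot$. A \emph{$(T,B)$-polling algorithm} accesses its sample only through at most $T$ calls to Algorithm~\ref{alg:poll}, each with at most $B$ options. All calls use the same sample, and we pad each list to exactly $B$ options.

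\begin{algorithm}[H]
\caption{$\Poll(\varphi)$}\label{alg:poll}
\begin{algorithmic}[1]
\REQUIRE A sample $S$ of size $m$. Let $N=\lceil 2B\log(4T/\delta)/\eps\rceil$.
\FOR{$N$ trials}
\STATE Draw $u\leftarrow U$ and $j\leftarrow[m]$.
\STATE If at least $j$ examples $x\in S$ have $\varphi(x)=u$, \textbf{return} $u$.
\ENDFOR
\STATE \textbf{Return} $\bot$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:poll}
If $m\ge 8T^2N/\rho^2$, then every $(T,B)$-polling algorithm satisfies the following.
\begin{enumerate}
\item It is $\rho$-replicable.
\item Given $S$ and the past, an answer other than $\bot$ is distributed as the report of a uniformly random reporting example. The probability of $\bot$ depends only on the number of reporting examples.
\item With probability at least $1-\delta/2$, every poll that returns $\bot$ has $\Pr_{x\sim\cD}[\varphi(x)\neq\bot]\le\eps$.
\end{enumerate}
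\end{lemma}

The proof is in Appendix~\ref{app:poll}. The number of polls needed to find a witness is governed by the following parameter.

\begin{definition}
The \emph{triangular rank} $\tri(L)$ is the supremum of the integers $r$ for which there are words $u_1,v_1,\dots,u_r,v_r$ with $u_jv_j\in L$ for all $j$ and $u_iv_j\notin L$ for all $i<j$.
\end{definition}

\begin{claim}\label{clm:tri}
If $L=\{x:g(x)\ne0\}$, then $\tri(L)\le\rank(g)$. If $L$ has a nondeterministic automaton with $r$ states, then $\tri(L)\le r$.
\end{claim}
\begin{proof}
In the first case, $(g(u_iv_j))_{i,j}$ is triangular with nonzero diagonal. In the second, let $q_j$ be the state after $u_j$ on an accepting run of $u_jv_j$. If $q_i=q_j$ for some $i<j$, then $u_iv_j$ is accepted. So the $q_j$ are distinct.
\end{proof}

Let $Y$ be a list of words with $\lambda\in Y$ and $Y\cap L=\emptyset$. We define a report function $\varphi_Y$ with options $Y\Sigma$. If $x\notin L$, then $\varphi_Y(x)=\bot$. Otherwise set $y=\lambda$, and do the following for $i=1,\dots,|x|$:
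\begin{itemize}
\item If some $y'\in Y$ has $y'x_{>i}\in L$, replace $y$ by the first such $y'$.
\item If there is no such $y'$, stop and report $yx_i$.
\end{itemize}

\begin{algorithm}[H]
\caption{$\RepWitness$ (Replicable Witness)}\label{alg:witness}
\begin{algorithmic}[1]
\REQUIRE A sample, a membership oracle for $L$, and an integer $r\ge1$.
\ENSURE A word of $L$, or $\bot$.
\STATE Set $Y=(\lambda)$.
\FOR{$r$ rounds}
\STATE If $Y$ contains a word of $L$, \textbf{return} the first such word.
\STATE Let $u=\Poll(\varphi_Y)$. If $u=\bot$, \textbf{return} $\bot$. Otherwise append $u$ to $Y$.
\ENDFOR
\STATE \textbf{Return} $\bot$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Restatement of Theorem~\ref{thm:intro:witness}, for automata]\label{thm:witness}
$\RepWitness$ is an $(r,r|\Sigma|)$-polling algorithm. If $\tri(L)\le r$, then either it returns a word of $L$ of length less than $r$, or it receives $\bot$ from a poll in which exactly the words of $L$ report.
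\end{theorem}

\begin{proof}
Fix $x\in L$. Before step $i$ of the computation of $\varphi_Y(x)$ we have $y\in Y$ and $yx_ix_{>i}\in L$. If all steps were completed, the final $y$ would be in $Y\cap L=\emptyset$. Hence every $x\in L$ reports. If it reports $u$ at step $i$, then $v=x_{>i}$ satisfies
\begin{equation}\label{eq:progress}
uv\in L\qquad\text{and}\qquad y'v\notin L\ \text{ for all }y'\in Y.
\end{equation}
Suppose $k\ge1$ polls return words $u_2,\dots,u_{k+1}$. Each is the report of some word, so it has a suffix $v_j$ as in~\eqref{eq:progress}. Let $u_1=\lambda$, and let $v_1$ be any word of $L$. These pairs show that $k+1\le\tri(L)\le r$. So the algorithm returns from inside its loop. Each appended word is one letter longer than an earlier word of $Y$, which gives the length bound.
\end{proof}

Together with Lemma~\ref{lem:poll} and Claim~\ref{clm:tri}, this proves Theorem~\ref{thm:intro:witness} for automata. A context-free language may have infinite triangular rank, and needs a different dictionary.

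\begin{theorem}[Restatement of Theorem~\ref{thm:intro:witness}, for grammars]\label{thm:cfg}
There is a $\rho$-replicable algorithm running in time $\poly(r,\ell,|\Sigma|,1/\eps,1/\rho,\log(1/\delta))$ with the following guarantee. Suppose $L\setminus\{\lambda\}$ has a grammar in Chomsky normal form with at most $r$ nonterminals, $\cD$ is supported on words of length at most $\ell$, and $\cD(L)>\eps$. Then the output is a word of $L$ with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:cfg}. Any grammar can be put in this form with a polynomial increase in size.

\section{PAC Learning of Automata}\label{sec:automata}

The next theorem applies to any exact learner whose disagreement sets have small triangular rank.

\begin{algorithm}[H]
\caption{Replicable simulation of an exact learner $\cA$}\label{alg:learn}
\begin{algorithmic}[1]
\STATE Run $\cA$, answering its membership queries with $f$.
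\STATE On an equivalence query $h$, run $\RepWitness$ on $L_h=\{x:h(x)\ne f(x)\}$.
\STATE If the result is a word, give it to $\cA$ as a counterexample and continue. If it is $\bot$, \textbf{return} $h$.
\end{algorithmic}
\end{algorithm}

If $\cA$ exceeds its time bound or its bound on equivalence queries, we stop and return $\bot$. This can happen only for targets outside the class.

\begin{theorem}[General form of Theorem~\ref{thm:intro:automata}]\label{thm:compile}
Let $\cA$ be a deterministic polynomial-time exact learner for a class. Suppose it makes at most $E$ equivalence queries, and each hypothesis $h$ is evaluable in polynomial time and has $\tri(L_h)\le r$. For a sample of size
\[
m=O\Big(\frac{|\Sigma|\,E^2r^3\log(Er/\delta)}{\eps\rho^2}\Big),
\]
Algorithm~\ref{alg:learn} runs in polynomial time and satisfies:
\begin{enumerate}
\item \textbf{Replicability:} It is $\rho$-replicable.
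\item \textbf{Accuracy:} It $(\eps,\delta)$-PAC learns the class, and outputs one of the hypotheses of $\cA$.
\end{enumerate}
\end{theorem}

\begin{proof}
Membership in $L_h$ is decided with one query to $f$. So Algorithm~\ref{alg:learn} is an $(Er,r|\Sigma|)$-polling algorithm, and Lemma~\ref{lem:poll} gives the sample bound and replicability. If $f$ is in the class, every word given to $\cA$ is a true counterexample of length less than $r$. Hence $\cA$ stays within its bounds, and some hypothesis $h$ is returned. By Theorem~\ref{thm:witness}, this happens when a poll with reporting set $L_h$ returns $\bot$. Lemma~\ref{lem:poll} then gives $\cD(L_h)\le\eps$ with probability at least $1-\delta$.
\end{proof}

For the first two learners of Theorem~\ref{thm:exact} we have $E=O(n)$ and
\[
\tri(L_h)\le\rank(f-h)\le\rank(f)+\rank(h)=O(n).
\]
This proves Theorem~\ref{thm:intro:automata}.

\subsection{Direct Applications}

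\begin{corollary}\label{cor:classes}
The following classes over $\zo^d$ are replicably PAC learnable with membership queries in time $\poly(d,s,1/\eps,1/\rho,\log(1/\delta))$:
\begin{enumerate}
\item decision trees with $s$ leaves, multilinear polynomials with $s$ monomials, and DNF formulas with $\log_2 s$ terms;
\item monotone DNF formulas with $s$ terms;
\item read-once formulas over $\{\wedge,\vee,\neg\}$.
\end{enumerate}
In items 2 and 3 the output belongs to the class.
\end{corollary}

\begin{proof}
(1) Extend the target by $0$ to words of other lengths. A conjunction then has rank at most $d+1$. Each target is a linear combination of at most $s$ conjunctions, by inclusion--exclusion in the case of DNF. So its rank is at most $s(d+1)$, and Theorem~\ref{thm:intro:automata} applies. For Boolean targets we work over $\bbF_2$.

(2) Let $h$ be the disjunction of the terms found so far. Let $L$ be the set of minimal positive points of $f$ that $h$ rejects. Membership in $L$ takes $d+1$ queries. Since $|L|\le s$, Claim~\ref{clm:tri} gives $\tri(L)\le s(d+1)$. Map each misclassified example into $L$ by greedily clearing bits while $f$ stays $1$, and map the other examples to $\lambda$. Run $\RepWitness$ on the images. It either finds a new term, or receives $\bot$ from a poll in which all misclassified examples report, in which case we output $h$. There are at most $s+1$ calls.

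(3) The target is monotone or antitone in each variable. Keep a set $V$ of variables of known polarity, and let $h$ be $f$ with the other variables set to $0$. After negating the antitone variables, $h$ is constant or monotone read-once, so it can be found with queries alone (Theorem~\ref{thm:exact}). If $h(x)\ne f(x)$, then clearing the bits of $x$ outside $V$ one at a time changes $f$ at some step. The example reports that variable and its polarity. Each answer enlarges $V$, and on $\bot$ we output $h$. This is a $(d+1,2d)$-polling algorithm.

In cases (2) and (3), Lemma~\ref{lem:poll} completes the proof.
\end{proof}

\begin{corollary}\label{cor:local}
Suppose the holder of each example can evaluate $f$ unobserved. Then the classes of Theorem~\ref{thm:intro:automata} and Corollary~\ref{cor:classes} are PAC learnable in polynomial time with pure differential privacy in the local model.
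\end{corollary}

\begin{proof}
The accuracy proofs use only two facts: an answer is the report of some input, and $\bot$ implies $\Pr[\varphi(x)\ne\bot]\le\eps$. So we may implement a poll by estimating each $\Pr[\varphi(x)=u]$ to within $\eps/(4B)$, and returning the first $u$ whose estimate exceeds $\eps/(2B)$, or $\bot$ if there is none. Each estimate is obtained by randomized response on a fresh group of polynomially many examples, as in~\cite{KLNRS11}.
\end{proof}

\section{PAC Learning of Horn Formulas}\label{sec:horn}

We identify an assignment with a set $x\subseteq[d]$. A Horn clause is a pair $(A,b)$ with \emph{body} $A\subseteq[d]$ and head $b\in[d]\cup\{0\}$. The set $x$ \emph{violates} it if $A\subseteq x$ and $b\notin x$. The head $0$ represents a clause with no positive literal. We call $x$ \emph{positive} if it violates no clause of the target $f$, and \emph{negative} otherwise.

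If an intersection of sets violates a clause, then one of the sets violates it. In particular, the satisfying assignments of a Horn formula are closed under intersection. A \emph{meet} of a distribution $\cQ$ is an intersection of one or more sets in its support.

\begin{lemma}[Replicable Meet]\label{lem:meet}
There are $\beta$-replicable algorithms, running in time $\poly(d,s,1/\beta)$, that achieve the following with probability at least $1-\beta$.
\begin{enumerate}
\item Given samples from any $\cQ$, output a meet of $\cQ$.
\item ($\RepMeet$.) Given an oracle for a Horn formula $f$ with at most $s$ clauses, and samples from a distribution $\cQ$ on negative sets, output a meet of $\cQ$ that contains the body of a clause of $f$ violated by some set in the support of $\cQ$.
\end{enumerate}
\end{lemma}

The output of $\RepMeet$ may be positive. The next algorithm uses it to find a negative meet.

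\begin{algorithm}[H]
\caption{Replicable negative meet}\label{alg:horn}
\begin{algorithmic}[1]
\REQUIRE An oracle for $f$, and samples from a distribution $\cQ$ on negative sets.
\STATE Set $P=\emptyset$ and $y=[d]$.
\FOR{$(s+1)(d+2)$ rounds}
\STATE Call $x$ \emph{alive} if $x\cap p$ is positive for all $p\in P$. Let $G$ be the event that $x$ is alive and $x\cap y$ is negative.
\STATE Replicably estimate $\cQ(G)$ to within $1/(8s)$.
\IF{the estimate is at most $1/(4s)$}
\STATE Add $y$ to $P$, and reset $y=[d]$.
\ELSE
\STATE Replace $y$ by the output of $\RepMeet$ on the distribution of $x\cap y$ given $G$.
\STATE If $y$ is negative, \textbf{return} $y$.
\ENDIF
\ENDFOR
\STATE \textbf{Return} $\bot$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:negative}
If $f$ is a Horn formula with at most $s$ clauses and all subroutine calls succeed, then Algorithm~\ref{alg:horn} returns a negative meet of $\cQ$.
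\end{lemma}

These two lemmas supply replicable counterexamples of both signs to the learner of~\cite{AFP92}. Their proofs, and the proof of Theorem~\ref{thm:intro:horn}, are in Appendix~\ref{app:horn}.

\section{Limits on Replicable and Private Queries}\label{sec:limits}

The queries of $\RepWitness$ contain suffixes of its examples. We now show that exposure of this kind is necessary. We assume a pseudorandom function family $F_k\colon\zo^\kappa\to\zo$ in which each $F_k$ has a branching program of size $R=\poly(\kappa)$. Any family in $\mathsf{NC}^1$ qualifies, and such families exist under the decisional Diffie--Hellman assumption~\cite{NR04}.

\begin{theorem}[Restatement of Theorem~\ref{thm:intro:lower}]\label{thm:lower}
Under this assumption, let $\cA$ be a polynomial-time algorithm that $(1/4,1/4)$-PAC learns DFAs over $\zo$ with membership queries from $m$ examples. Then the list of queries of $\cA$ is not $1/2$-replicable, and it is not $(\alpha,1/(4m))$-differentially private for any constant $\alpha$.
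\end{theorem}

\begin{proof}
\textbf{The target.} Draw independent keys $k_0,\dots,k_\kappa$ and vectors $a_1,\dots,a_\kappa\leftarrow\bbF_2^{\kappa+1}$. An input consists of $\kappa$ blocks, each made of $R$ segments of length $\kappa+1$, followed by a tail of $R$ segments of length $\kappa$. To \emph{run} a branching program on $R$ segments, let its $i$-th step read from the first $\kappa$ bits of the $i$-th segment. The target accepts if the input has the right length and:
\begin{enumerate}
\item in each block $j$, all segments have the same inner product with $a_j$;
\item in each block $j$, the run of $F_{k_j}$ outputs the last bit of the first segment;
\item the run of $F_{k_0}$ on the tail outputs $1$.
\end{enumerate}
A DFA checks this by storing its position, one program node and $O(1)$ bits. So it has $\poly(\kappa)$ states.

To draw an example, take $u_0,\dots,u_\kappa\leftarrow\zo^\kappa$. Block $j$ consists of $R$ copies of $(u_j,F_{k_j}(u_j))$, and the tail consists of $R$ copies of $u_0$. The label is $F_{k_0}(u_0)$. A query \emph{copies} an example if, for some $j$, their $j$-th blocks are equal.

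\textbf{The learner must copy.} Consider the \emph{null run} of $\cA$, with the same examples, coins and time bound, in which every query is answered $0$. Call a query of the right length \emph{plausible} if each block $j$ either has unequal segments and satisfies condition~1, or consists of $R$ copies of some pair $(u,F_{k_j}(u))$. Every accepted query is plausible. Suppose the real run copies no example and outputs a hypothesis of error at most $1/4$. Since the two runs agree until the first accepted query, one of the following holds in the null run:
\begin{enumerate}
\item[(a)] some query is plausible and copies no example;
\item[(b)] the hypothesis has error at most $1/4$.
\end{enumerate}
Except with negligible probability, (b) implies the event (b$'$) that the hypothesis errs on at most $3\kappa/8$ of $\kappa$ fresh examples. The null run and the events (a) and (b$'$) can be computed in polynomial time with oracles for $F_{k_0},\dots,F_{k_\kappa}$. So we may replace these by independent random functions, with a negligible change in probabilities.

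The null run is independent of the $a_j$, and of the function values that do not appear in the sample. Fix a query that copies no example. A block with unequal segments satisfies condition~1 with probability at most $1/2$. A block made of copies of $(u,b)$ either has a sampled $u$ with the wrong bit $b$, or has a new $u$, for which $b$ is right with probability $1/2$. These events are independent across blocks. So (a) has probability at most $\poly(\kappa)2^{-\kappa}$. Except with negligible probability the fresh examples have new and distinct tails, so their labels are independent coins, and (b$'$) is negligible too.

Hence, for large $\kappa$, there is a target on which $\cA$ copies an example with probability at least $2/3$.

\textbf{Consequences.} A list of queries copies an \emph{independent} example with probability at most $\poly(\kappa)2^{-\kappa}$. If the first of two executions copies one of its examples and the lists agree, then the second execution copies an independent example. So the lists agree with probability at most $1/3+o(1)$.

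For privacy, some index $i$ has its example copied with probability at least $2/(3m)$. Replace that example by an independent one. Privacy would give $2/(3m)\le e^\alpha\poly(\kappa)2^{-\kappa}+1/(4m)$, which is false for large $\kappa$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:poll}}\label{app:poll}

For a report function $\varphi$, let $p(u)=\Pr_{x\sim\cD}[\varphi(x)=u]$, and let $\hat p(u)$ be the corresponding frequency in $S$. A trial returns $u$ with probability $\hat p(u)/B$. This proves item~2.

\paragraph{Replicability.}
Write $j=\lceil\theta m\rceil$ for $\theta\leftarrow(0,1]$, so that a trial accepts exactly when $\theta\le\hat p(u)$. Define an \emph{ideal execution} with the same coins, in which a trial accepts when $\theta\le p(u)$. It does not depend on $S$. The real execution equals the ideal one unless the two rules disagree on some trial of the ideal execution.

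Condition on the ideal execution up to one of its polls, and let $P=\sum_u p(u)$. If $P=0$, the rules agree. Otherwise the expected number of ideal trials is at most $\min(N,B/P)\le\sqrt{NB/P}$. Whether a trial is reached is independent of $S$ and of that trial's coins. The rules disagree on it with probability
\[
\frac1B\sum_u\mathbb{E}\,|\hat p(u)-p(u)|\le\frac1B\sum_u\sqrt{\frac{p(u)}m}\le\sqrt{\frac{P}{Bm}} .
\]
So they disagree in this poll with probability at most $\sqrt{N/m}$. Each real execution therefore differs from the ideal one with probability at most $T\sqrt{N/m}\le\rho/2$. Two executions with the same coins share the ideal execution, which proves item~1.

\paragraph{Accuracy.}
Fix the oracle and all coins used outside $\Poll$. Each report function is determined by the earlier answers, so at most $(B+1)^T$ of them can occur. By the Chernoff bound, the probability that one of them has $\sum_u p(u)>\eps$ but $\sum_u\hat p(u)<\eps/2$ is at most
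\[
(B+1)^Te^{-\eps m/8}\le\exp\big(TB-2T^2B\log(4T/\delta)\big)\le\delta/4 .
\]
A poll with $\sum_u\hat p(u)\ge\eps/2$ returns $\bot$ with probability at most $e^{-N\eps/(2B)}\le\delta/(4T)$. A union bound proves item~3. \qed

\section{Proof of Theorem~\ref{thm:cfg}}\label{app:cfg}

We maintain a dictionary $Y$ that is closed under taking substrings. Initially $Y=\{\lambda\}\cup\Sigma$. The \emph{cost} of a word is the least number of words of $Y$ whose concatenation equals it. It is computed by dynamic programming.

For $x\in L$, define $x^*$ by the following local search. A move replaces a substring by a word of $Y$ of the same length, so that the result is in $L$ and has smaller cost. Apply the first available move until there is none. At most $\ell$ moves are made, so this takes time polynomial in $\ell$ and $|Y|$.

The algorithm runs for at most $T=\lceil 8\ell^2(r\ell+\log(2/\delta))\rceil$ rounds, and returns $\bot$ if it completes them all. In each round:
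\begin{enumerate}
\item If $Y\cap L\neq\emptyset$, return its first word.
\item Draw $(i,j)\leftarrow[\ell]^2$. Define $\varphi(x)=\bot$ for $x\notin L$. For $x\in L$, let $\varphi(x)=x^*_i\cdots x^*_j$ if this substring is defined and has cost at most $6$, and $\varphi(x)=\lambda$ otherwise.
\item Call $\Poll(\varphi)$. If the answer is $\bot$, return $\bot$. Otherwise add all its substrings to $Y$.
\end{enumerate}
We always have $|Y|\le1+|\Sigma|+T\ell^2$, and there are at most $|Y|^6$ options. So Lemma~\ref{lem:poll} gives replicability with polynomially many examples and polynomial time.

For accuracy, call a pair $(X,k)$, with $X$ a nonterminal and $k\in[\ell]$, \emph{covered} if $X$ derives a word of $Y$ of length $k$. A node of a parse tree is covered if its nonterminal and the length of its yield form a covered pair.

\begin{claim}
If $Y\cap L=\emptyset$ and $x\in L$ has length at most $\ell$, then some substring of $x^*$ has cost at most $6$ and would cover a new pair if added to $Y$.
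\end{claim}
\begin{proof}
Fix a parse tree of $x^*$ and a cheapest factorization of $x^*$ into words of $Y$. Suppose the yield of a covered node meets at least four factors. Replace it by a word of $Y$ of the same length that is derived from the same nonterminal. The result is in $L$. The affected factors are replaced by three words: a prefix of the first factor, the new word, and a suffix of the last factor. All three are in $Y$, so the cost has decreased, contrary to the definition of $x^*$. Hence the yield of every covered node meets at most three factors, and has cost at most $3$.

The root is not covered, since $Y\cap L=\emptyset$. Take a lowest uncovered node. Its yield is not a letter, since $\Sigma\subseteq Y$. So it has two covered children, and its yield has cost at most $6$.
\end{proof}

The set of reporting examples does not depend on $(i,j)$. By Lemma~\ref{lem:poll}(2), an answer other than $\bot$ is therefore distributed as the report of a random example of $S\cap L$ at an independent uniform pair $(i,j)$. By the claim, it covers a new pair with conditional probability at least $1/\ell^2$. There are only $r\ell$ pairs. So by the Chernoff bound, the algorithm completes all $T$ rounds with probability at most $e^{-T/(8\ell^2)}\le\delta/2$. Since $\cD(L)>\eps$, Lemma~\ref{lem:poll}(3) shows that some poll returns $\bot$ with probability at most $\delta/2$. In all other cases the output is in $L$. \qed

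\section{Proof of Theorem~\ref{thm:intro:horn}}\label{app:horn}

\begin{proof}[Proof of Theorem~\ref{thm:intro:horn}]
Run the exact learner of~\cite{AFP92}. Answer an equivalence query $h$ with $k$ clauses as follows, using Theorem~\ref{thm:ilps} for all estimates.
\begin{enumerate}
\item Estimate $\Pr_\cD[f(x)=0,\ h(x)=1]$ to within $\eps/8$. If the estimate exceeds $\eps/4$, run Algorithm~\ref{alg:horn} on $\cD$ conditioned on this event. By Lemma~\ref{lem:negative}, the result is negative. It satisfies $h$, because it is an intersection of sets that do. So it is a counterexample.
\item Otherwise, for each clause of $h$, estimate to within $\eps/(8k)$ the probability that $x$ is positive and violates that clause. Take the first estimate that exceeds $\eps/(4k)$, and apply Lemma~\ref{lem:meet}(1) to $\cD$ conditioned on its event. The resulting meet is positive and violates the same clause. So it is a counterexample.
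\item If there is no such estimate, output $h$. Its error is at most $3\eps/8+3\eps/8<\eps$.
\end{enumerate}
We return $\bot$ if a subroutine does, or if the exact learner exceeds its time bound. So for every oracle there are at most $C=\poly(d,s)$ calls to the algorithms of Theorem~\ref{thm:ilps} and Lemma~\ref{lem:meet}. Give each call fresh examples and parameter $\beta=\min(\rho,\delta)/(10C)$.

While the estimates are accurate, we condition only on events of probability $\Omega(\eps/s)$ or $\Omega(\eps/k)$. This holds for every oracle. So rejection sampling from a polynomial-size batch supplies each call, except with probability $\beta$.

If two executions have agreed so far, their next call is to the same algorithm on the same distribution. A union bound over disagreements, inaccurate estimates and short batches gives $\rho$-replicability. A union bound over the failures of one execution gives accuracy.
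\end{proof}

\subsection{Proving Lemma~\ref{lem:negative}}

Call a clause of $f$ \emph{dead} if its body is contained in some $p\in P$. An alive set $x$ violates no dead clause, since otherwise $x\cap p$ would violate it too.

We show by induction that at the start of each round:
\begin{enumerate}
\item at least $|P|$ clauses are dead, so $|P|\le s$;
\item the alive sets have probability at least $1-3|P|/(8s)\ge5/8$;
\item either $y$ has just been set to $[d]$, or $y$ is a positive meet of $\cQ$ that contains the body of a clause that is not dead.
\end{enumerate}

Suppose the estimate is at most $1/(4s)$, so that $\cQ(G)\le3/(8s)$. If $y$ had just been set to $[d]$, then $G$ would be the event of being alive, contradicting (2). So the second case of (3) holds, and adding $y$ to $P$ kills a new clause. The sets that stop being alive are exactly those in $G$. All three statements are preserved.

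Suppose the estimate is larger. The new set $y'$ is an intersection of sets $x\cap y$ with $x$ in the support of $\cQ$, so it is a meet of $\cQ$. If it is negative, we are done. Otherwise, by Lemma~\ref{lem:meet}, it contains the body of a clause violated by some $x\cap y$ with $x$ alive. Since $y$ is positive or equals $[d]$, the set $x$ itself violates this clause. So the clause is not dead, and (3) is preserved.

Finally, if $y$ is positive and $x\cap y$ is negative, then $x\cap y\ne y$. So after the first call to $\RepMeet$ that follows a reset, each call strictly shrinks $y$. Thus $P$ grows at least once in every $d+2$ rounds. Since $|P|\le s$, the algorithm returns a negative meet within $(s+1)(d+2)$ rounds. \qed

\subsection{Proving Lemma~\ref{lem:meet}}

We prove item~2. Item~1 has the same proof with $s=1$, the single body $A=\emptyset$, and the whole sample as the cluster.

Let $R=\lceil2sd/\beta\rceil$ and $\xi=1/(4Rsd)$. Using the shared coins, draw
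\[
\theta\leftarrow\{\xi,3\xi,\dots,(2R-1)\xi\},
\]
so that $\theta<1/(2sd)$. A \emph{base run} draws $M=O(d/\xi^2)$ samples from $\cQ$ and has two steps.

\paragraph{Finding a cluster.}
For each sample $z$, start with $w=z$. While some sample $z'$ makes $w\cap z'$ negative and different from $w$, replace $w$ by $w\cap z'$. The \emph{cluster} of $z$ consists of the samples that contain the final $w$.

The final $w$ violates some clause $(A,b)$. As $w$ is an intersection of samples, some sample violates this clause too. If a sample $z'$ contains $A$, then $w\cap z'$ still violates $(A,b)$, so $z'\supseteq w$ by the stopping rule. Hence the cluster is exactly the collection of samples that contain $A$. There are thus at most $s$ distinct clusters, and each sample lies in its own cluster. Let $Z$ be a largest one and $A$ its body. Then $|Z|\ge M/s$, counting multiplicities.

\paragraph{Peeling.}
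Start with $K=\emptyset$. While there is $v\notin K$ such that at most $\theta M$ members of $Z$ contain $K$ and miss $v$, add $v$ to $K$. Output the final $K$.

Each addition reduces the number of members containing $K$ by at most $\theta M$. Since $d\theta M<|Z|$, some members contain the final $K$. Every $v\notin K$ is missing from one of them, so $K$ is their intersection. In particular $K\supseteq A$. Thus \emph{every} output of a base run satisfies the conclusion of the lemma.

\paragraph{Some output is likely.}
For a body $A$, let
\[
q_A(K,v)=\Pr_{z\sim\cQ}[z\supseteq A\cup K,\ v\notin z].
\]
Call $K$ \emph{$t$-stable} if $q_A(K,v)>t$ for all $v\notin K$. The function $q_A$ is nonincreasing in $K$. So if $K\subseteq K'$, the set $K'$ is $t$-stable, and $q_A(K,v)\le t$, then $v\in K'$. It follows that peeling with the true probabilities ends at a $t$-stable set $K_A(t)$ that is contained in every other $t$-stable set. The sets $K_A(t)$ increase with $t$.

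The same argument applies to the empirical frequencies. By Hoeffding's inequality and a union bound over $d2^d$ events, with probability at least $1/2$ all frequencies are within $\xi$ of the values $q_A(K,v)$. In that case the output $K$ is $(\theta-\xi)$-stable, and $K_A(\theta+\xi)$ is empirically $\theta$-stable. Hence
\[
K_A(\theta-\xi)\subseteq K\subseteq K_A(\theta+\xi).
\]
The chain $K_A(0)\subseteq K_A(2\xi)\subseteq\dots\subseteq K_A(2R\xi)$ has at most $d$ strict inclusions. So with probability at least $1-sd/R\ge1-\beta/2$ over $\theta$, the two ends of the display coincide for all $s$ bodies. For such a $\theta$, with probability at least $1/2$ the output of a base run lies in a fixed list of $s$ sets. One of them has probability at least $1/(2s)$.

\paragraph{Choosing an output.}
For fixed $\theta$, independent base runs are i.i.d.\ samples from one distribution, whatever the oracle. Apply Theorem~\ref{thm:ilps}(2) to that distribution with $\tau=1/(2s)$ and parameter $\beta/2$. Return the lexicographically first listed set, or $\bot$ if the list is empty. This is $\beta$-replicable for every oracle and every $\cQ$. Under the hypotheses of the lemma, it returns an output of a base run with probability at least $1-\beta$. \qed

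\end{document}
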